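# The Cost of Semi-Supervised Learning on Subgraphs: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The confident predictions of the harmonic solution (HS) often occupy a small part of a graph. We determine how much of a weighted graph must be explored to find them. Suppose that the vertices with confidence above δ have at most $m$ edge endpoints, and that we want all vertices with confidence above ε. For the regularized HS, the optimal cost is $\Theta(m^2)$ if $\varepsilon>2\delta-\delta^2$, polynomial if $\varepsilon=2\delta-\delta^2$, $m^{\Theta(\log m)}$ if $\delta<\varepsilon<2\delta-\delta^2$, and $2^{\Theta(m)}$ if $\varepsilon=\delta$. We also find the threshold for the unregularized HS. The upper bounds are deterministic and do not depend on the size of the graph or its weights. The lower bounds allow randomization. Our subgraphs approximate the HS at every vertex, with a stronger error bound than the ε-subgraphs of Ganu and Kveton. We also show that ε-subgraphs can miss confident predictions.

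## 1. INTRODUCTION

Graph-based semi-supervised learning infers the labels of many examples from a few labeled ones and a similarity graph. Its standard tool is the harmonic solution [12]. When only confident predictions are needed, it is natural to compute them on a subgraph around the labeled vertices.

Ganu and Kveton [5] proposed ε-subgraphs for this purpose. They stated two guarantees: all predictions with confidence above ε lie in the core of the subgraph, and the error on the core is bounded. They gave no bound on the size of the subgraph, and asked whether their greedy construction is close to the smallest one. We show that the first guarantee fails and that the answer to the question is negative.

We then solve the underlying problem. We build subgraphs that contain every confident prediction, satisfy a smaller error bound, and are found at a cost that depends only on the volume of a slightly less confident region. Lower bounds show that this cost is optimal, up to a constant factor in the quadratic regime and up to a constant in the exponent in the superpolynomial regimes. The transition between these regimes occurs at an explicit confidence level.

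Section 2 reviews the HS and earlier work. Section 3 states the main theorem and gives the algorithms. Section 4 proves the lower bounds, and Section 5 lists the remaining questions.

Our notation is as follows. The graph $W$ is finite and undirected, with $n$ vertices, weights $w_{ij}\ge0$, and no isolated vertices. The labeled and unlabeled sets are $l$ and $u$, and $l_k$ is the set of vertices labeled $k\in\{1,\dots,c\}$. We write $d_i=\sum_j w_{ij}$. The number of neighbors of $i$ is $\deg(i)$, and the *volume* of a set is $\mathrm{vol}(S)=\sum_{i\in S}\deg(i)$. Thus volume does not depend on the weights.

## 2. RELATED WORK

Let $L$ be the Laplacian of $W$ and let $F_l$ hold the indicator vectors of the known labels. The HS with regularizer $\gamma\ge0$ is [12, 5]:

$$F^*_u=-(L_{uu}+\gamma I)^{-1}L_{ul}F_l .$$

If $\gamma=0$, we assume that every component contains a labeled vertex. The $i$-th row of $F^*$ is $\mathbf f^*_i$, and $\|\mathbf f_i^*\|_\infty$ is the *confidence* of $i$. For $0<t<1$, let

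$$H_t=\{i:\|\mathbf f^*_i\|_\infty>t\}\supseteq l .$$

Consider the walk $X_0,X_1,\dots$ that moves from an unlabeled vertex $i$ to $j$ with probability $w_{ij}/(d_i+\gamma)$, and to an extra *sink* with probability $\gamma/(d_i+\gamma)$. The sink and the labeled vertices are absorbing. Then $f_i^*[k]$ is the probability of absorption in $l_k$. The sink belongs to neither $l$ nor $u$, and $\mathbf f^*=\mathbf 0$ there.

For a vertex set $S$, let $\tau_S=\min\{t\ge0:X_t\notin S\setminus l\}$. The *exit distribution* $\pi^S_i$ is the law of $X_{\tau_S}$ when $X_0=i$. It is computed from the edges incident to $S$ by solving a linear system. By the strong Markov property,

$$\mathbf f^*_i=\sum_j\pi_i^S(j)\,\mathbf f^*_j. \tag{1}$$

We also use the following *maximum principle*. Let $Z\supseteq l$ and $t>0$. Suppose that $\varphi$ vanishes at the sink and satisfies $\varphi_i=\mathbb E_i\varphi_{X_1}$ on $\{\varphi>t\}\setminus Z$. Then every vertex of $\{\varphi>t\}$ is joined to $Z$ by a path inside $\{\varphi>t\}$. Indeed, a component $C$ that missed $Z$ would give $\varphi_i=\mathbb E_i\varphi_{X_{\tau_C}}\le t$ for $i\in C$.

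### 2.1 Learning on subgraphs

Let $\mathbf f^e$ be the HS on the subgraph induced by $e\supseteq l$, and call $\{i\in e:\|\mathbf f^e_i\|_\infty>\varepsilon\}$ its *core*. In [5], the subgraph is an *ε-subgraph* if $e$ contains all neighbors of the core. The greedy algorithm starts from $l$ and its neighbors, and adds the neighbors of the core until this holds. Proposition 1 of [5] states that the core contains $H_\varepsilon$. Proposition 2 states that core vertices satisfy

$$\|\mathbf f^e_i-\mathbf f_i^*\|_\infty\le\frac{1-\|\mathbf f^e_i\|_\infty}{1-\varepsilon}. \tag{2}$$

Wu, Jin and Zhang [11] answer random-walk proximity queries exactly by local search. They use the maximum principle to obtain upper and lower bounds that converge as more vertices are visited. Our Proposition 1 is an elementary bound of this kind. Our subject is the amount of exploration that is necessary and sufficient.

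### 2.2 Local graph algorithms

The push method [1] approximates personalized PageRank on unweighted graphs to degree-normalized error ρ with $O(1/\rho)$ queries. Cui, Wei and Yang [4] accelerate it and show that this number of queries is optimal. Li et al. [8] obtain expected time $\rho^{-1-o(1)}$ with idealized linear solves. These bounds come from the total mass of the PageRank vector, and $1/\rho$ can be far larger than the volume of the set of large entries. Our bounds are in terms of that volume alone, under arbitrary weights. Bressan, Peserico and Pretto [3] prove lower bounds for local PageRank ranking in terms of $n$.

Several of our tools have precedents. The probe in Section 3.3 retains mass in proportion to degree, as in [1, 4]. It is a relative of internal diffusion limited aggregation [6] and the divisible sandpile [7]. Bounding the movement of a martingale of distributions through entropy and Pinsker's inequality is the method of Neyman [9], and entropy is used to control harmonic functions in [2]. Our use of affine maps as sets with small intersections follows the designs of Nisan and Wigderson [10].

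## 3. LOCAL INFERENCE

We begin with two examples. We then define the subgraphs that we seek, state the main theorem, and prove its upper bounds.

### 3.1 Two examples

In both examples, $\gamma=0$, $\varepsilon=2/3$, and the vertices $s$ and $s'$ are labeled 1 and 2. Let $f$ be the probability of class 1.

The first graph consists of paths $s,a_r,b_r,s'$ for $r=0,\dots,R$, where the edges of path $r$ have weight $\xi^{2r}$. For $r\ge1$, a further vertex $o_r$ is joined to $a_{r-1}$ and $b_r$ with weight $\xi^{2r-1}$. Let $e$ contain all vertices except the $o_r$. Then $f^e(a_r)=2/3$ and $f^e(b_r)=1/3$. So $e$ induces an ε-subgraph with core $\{s,s'\}$, and the greedy algorithm returns it.

For $R=1$ and $\xi=1$, the HS on the whole seven-vertex graph is

$$f^*(a_0)=0.6,\quad f^*(b_0)=0.3,\quad f^*(o_1)=0.5,\quad f^*(b_1)=0.4,\quad f^*(a_1)=0.7 .$$

Thus $a_1\in H_\varepsilon$ is outside the core, contrary to Proposition 1 of [5]. The proof there splits the walk after its last visit outside $e$, which is not a stopping time. The bound (2) is not affected.

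The missed confidence can be arbitrarily close to 1. As $\xi\to0$, the harmonic equations give $f^*(a_0)=2/3$, $f^*(b_r)=f^*(o_r)=f^*(a_{r-1})$ for $r\ge1$, and $f^*(a_r)=(1+f^*(b_r))/2$. Hence $f^*(a_R)\to1-2^{-R}/3$.

The second graph is a path $s,x,y,z,s'$ with weights $1,2,2,1$, and with $n-5$ leaves attached to $x$. The values at $x,y,z$ are $2/3,1/2,1/3$. So $H_\varepsilon=\{s,s'\}$ and the path is an ε-subgraph on five vertices. In the first greedy iteration, however, $y$ is absent and $x$ has confidence 1. The algorithm therefore returns all $n$ vertices.

### 3.2 ε-covers

**DEFINITION 1.** *An* ε-cover *is a vertex set $S\supseteq H_\varepsilon$. The* grounded solution *on a set $S$ is $g^S_i[k]=\pi_i^S(l_k)$.*

For $S\supseteq l$, the grounded solution is the HS with all values outside $S$ fixed at zero.

**PROPOSITION 1.** *Let $S$ be an ε-cover. Then for all vertices $i$ and classes $k$:*

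$$0\le f^*_i[k]-g^S_i[k]\le\varepsilon\,(1-\|\mathbf g^S_i\|_1).$$

**Proof:** In (1), the labeled vertices have total mass $\|\mathbf g_i^S\|_1$ and contribute $g_i^S[k]$. The remaining mass lies outside $S$, where $0\le f^*_j[k]\le\varepsilon$. ■

At equal reported confidence, this bound is at most $\varepsilon(1-\varepsilon)\le1/4$ times the bound (2). It is also one-sided and holds at every vertex. Conversely, if an estimate vanishes outside $S$ and is everywhere within ε of $F^*$, then $S$ is an ε-cover. So covers are exactly the sets on which the HS can be uniformly approximated, and it remains to find one.

**DEFINITION 2.** *A* local algorithm *is given $l$, the labels, and $c,\gamma,\delta,\varepsilon,m$. A vertex is* known *if it is labeled or adjacent to an opened vertex. The algorithm sees $\deg(i)$ for every known $i$. It may* open *a known vertex $i$ at cost $\deg(i)$, which reveals its neighbors and edge weights. It outputs a set of opened vertices.*

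*We denote by $Q(m)$ the least worst-case cost of a randomized local algorithm that outputs an ε-cover with probability at least $2/3$, over all graphs with $\mathrm{vol}(H_\delta)\le m$.*

In other words, some set of volume $m$ achieves error δ, and we ask for the cost of achieving error ε. Define

$$\lambda=\begin{cases}0&\gamma>0\\ \max\{0,\,1-(c-1)\delta\}&\gamma=0,\end{cases}\qquad\quad \varepsilon^*=1-\frac{(1-\delta)^2}{1-\lambda}.$$

Every vertex $j\notin H_\delta$ satisfies $\lambda\le f_j^*[k]\le\delta$ for all $k$, because the rows of $F^*$ sum to one when $\gamma=0$. If $\lambda=0$, then $\varepsilon^*=2\delta-\delta^2$.

**THEOREM 1.** *Fix $c$, $\gamma\ge0$, and $0<\delta\le\varepsilon<1$, with $\delta>1/c$ if $\gamma=0$. As $m\to\infty$:*

*(a) If $\varepsilon>\varepsilon^*$, then $Q(m)=\Theta(m^2)$.*

*(b) If $\varepsilon=\varepsilon^*$ and $\lambda=0$, then $Q(m)=\Omega(m^2)$ and $Q(m)=O(m^4)$.*

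*(c) If $\delta<\varepsilon<\varepsilon^*$, then $Q(m)=m^{\Theta(\log m)}$.*

*(d) If $\varepsilon=\delta$, then $Q(m)=2^{\Theta(m)}$.*

*All upper bounds are attained by deterministic algorithms. In (a), the output is contained in $H_\delta$, and so has volume at most $m$.*

In the rest of this section, we assume that $\mathrm{vol}(H_\delta)\le m$ and $m\ge2$.

### 3.3 Probes

Our basic tool opens a small set around a vertex. A walk from that vertex is unlikely to leave this set before it has left any given set of volume $m$, even one that we do not know.

> **Algorithm 1** Probe.
>
> **Input:** A known vertex $i$ and a tolerance $\eta\in(0,1)$
>
> $T\leftarrow\lceil2m/\eta\rceil$, $\;B\leftarrow\emptyset$, $\;z\leftarrow0$
>
> **repeat** $T$ times:
> - $z\leftarrow z+\pi^B_i$
> - open every $j\in u\setminus B$ with $z(j)\ge\deg(j)$, and add it to $B$
>
> **Output:** The set $B(i)=B$ and the distribution $\nu_i=z/T$

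The distribution $\pi_i^B$ is supported on known vertices and the sink, so the algorithm is local.

**LEMMA 1.** *A probe costs at most $T$, and $\mathbf f_i^*=\sum_j\nu_i(j)\mathbf f_j^*$. For every $U$ with $\mathrm{vol}(U)\le m$ and every $B\supseteq B(i)$:*

$$\mathbb P_i(\tau_B<\tau_U)\le\nu_i(U\setminus l)\le\eta .$$

**Proof:** The total mass of $z$ is $T$, and every opened $j$ holds at least $\deg(j)$ of it. This bounds the cost. Let $B_1,\dots,B_T\subseteq B(i)$ be the sets at the start of the iterations. Then $\nu_i$ is the average of the $\pi_i^{B_t}$, and the identity follows from (1).

An unlabeled vertex receives mass at most one per iteration, and none after it joins the set. So $z(j)\le\deg(j)+1\le2\deg(j)$, and $\nu_i(U\setminus l)\le2m/T\le\eta$.

Finally, if $\tau_B<\tau_U$, then $\tau_{B_t}<\tau_U$, and so $X_{\tau_{B_t}}\in U\setminus l$. Hence $\mathbb P_i(\tau_B<\tau_U)\le\pi_i^{B_t}(U\setminus l)$ for every $t$. We average over $t$. ■

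We combine probes with a *search from a set $Z$* of known vertices under a given test. The first candidates are the vertices of $Z$, and each candidate is tested once. If it passes, it is accepted and opened, and its neighbors become candidates. The search returns the accepted set. If the accepted volume is about to exceed $m$, the search aborts and returns $\emptyset$. So it makes at most $|Z|+m$ tests and costs at most $m$ apart from them.

### 3.4 Above the threshold

**PROPOSITION 2.** *If $\varepsilon>\varepsilon^*$, a set $S$ with $H_\varepsilon\subseteq S\subseteq H_\delta$ can be found at cost $O(m^2/(\varepsilon-\varepsilon^*))$.*

**Proof:** Let $\eta=(\varepsilon-\varepsilon^*)/2$ and search from $l$. Labeled vertices always pass. An unlabeled vertex $i$ passes if $\nu_i(l_k)+\lambda\nu_i(u)>\delta+\eta$ for some $k$. At most $m$ probes are needed, which gives the cost.

Write $p=\nu_i(l_k)$ and $r=\nu_i(u)$. Lemma 1 with $U=H_\delta$ gives

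$$p+\lambda r-\eta\le f_i^*[k]\le p+\delta r+\eta .$$

By the first inequality, every vertex that passes is in $H_\delta$. In particular, the search does not abort.

Suppose that $i$ fails, and let $\theta=(\delta-\lambda)/(1-\lambda)$. Since $p+r\le1$, we have for every $k$:

$$p+\delta r=(1-\theta)(p+\lambda r)+\theta(p+r)\le(1-\theta)(\delta+\eta)+\theta\le\varepsilon^*+\eta .$$

Thus $\|\mathbf f_i^*\|_\infty\le\varepsilon^*+2\eta=\varepsilon$. So all vertices of $H_\varepsilon$ pass. By the maximum principle, each is joined to $l$ inside $H_\varepsilon$ and is therefore reached. ■

### 3.5 At the threshold

At $\varepsilon=\varepsilon^*$ the preceding test has no slack. We create slack by guessing one vertex whose value was underestimated.

**PROPOSITION 3.** *If $\varepsilon=2\delta-\delta^2$, an ε-cover can be found at cost $O(m^4)$.*

**Proof:** Let $\Delta=\varepsilon-\delta$ and $\eta=\Delta^2/(8m)$. Fix a class $k$ with $l_k\neq\emptyset$. Write $f=f^*[k]$, $U=\{f>\delta\}$, and $g=g^U[k]$. Note that $\mathrm{vol}(U)\le m$.

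We first define a search that uses guessed values. Let $Z\supseteq l$ be known, and let $b:Z\to[0,1]$ be extended by zero. Put

$$\varphi_i^S=\sum_j\pi_i^{S\setminus Z}(j)\,b(j).$$

The *$(Z,b)$-search* starts from $Z$ and passes $i$ if its *score* $\varphi_i^{B(i)}$ exceeds δ. If $b\le f$, then

$$\varphi_i^U-\eta\le\varphi_i^{B(i)}\le f_i. \tag{3}$$

The second inequality follows from (1). For the first, let σ be the hitting time of $Z$. Then $\varphi^S_i=\mathbb E_i[b(X_\sigma);\,\sigma\le\tau_S]$, and Lemma 1 applies.

So if $b\le f$, the search accepts only vertices of $U$ and does not abort. The function $\varphi^U$ is harmonic on $U\setminus Z$ and zero outside $U\cup Z$. By (3) and the maximum principle, the search accepts every $i$ with $\varphi_i^U>\delta+\eta$.

The algorithm first runs the $(l,\mathbb 1_{l_k})$-search, for which $\varphi^U=g$. Let $A$ be the accepted set, $Z$ the set of tested vertices, and $b(j)$ the score of $j\in Z$. Then $g-\eta\le b\le f$ on $Z$, and $b\le\delta$ on $Z\setminus A$. Next, for every unlabeled $x\in Z\setminus A$, it runs the $(Z,b^x)$-search, where $b^x(x)=\delta+\Delta/2$ and $b^x=b$ elsewhere. It outputs the union of all returned sets over all classes.

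Let $f_v>\varepsilon$ and $v\notin A$. By (1), $f_v\le g_v+\delta(1-g_v)$, and so $g_v>\delta$. Let $\mu=\pi_v^{U\setminus Z}$. Since $Z$ contains $A$ and all its neighbors, $\mu(A)=0$.

Since $\sum_j\mu(j)f_j>\delta+\Delta$, the set $\{f>\delta+\Delta/2\}$ has μ-mass at least $\Delta/2$. It is contained in $U$, so one of its vertices $x$ has $\mu(x)\ge\Delta/(2m)$. This vertex lies in $Z\setminus A$, and it is unlabeled because $U\cap l=l_k\subseteq A$. Moreover, $b^x\le f$. The strong Markov property gives $g_v=\sum_{j\in Z}\mu(j)g_j$. Hence in the $(Z,b^x)$-search,

$$\varphi_v^U\ge g_v-\eta+\frac{\Delta}{2m}\cdot\frac\Delta2>\delta+\eta,$$

and $v$ is accepted.

Each search makes $O(m)$ probes of cost $O(m^2)$. A class needs at most $1+\mathrm{vol}(U)$ searches, and a vertex lies in $U$ for fewer than $1/\delta$ classes. So there are $O(m)$ searches. ■

### 3.6 Below the threshold

Below the threshold, we compare vertices with each other instead of estimating their values. Let TV denote total variation distance. After probing $i$ and $j$, we can compute

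$$\rho(i,j)=\mathrm{TV}(\pi_i^B,\pi_j^B),\qquad B=B(i)\cup B(j).$$

**LEMMA 2.** *For every $U$ with $\mathrm{vol}(U)\le m$:*

$$\|\mathbf f_i^*-\mathbf f_j^*\|_\infty\le\rho(i,j)\le\mathrm{TV}(\pi_i^U,\pi_j^U)+2\eta .$$

**Proof:** The first inequality follows from (1). For the second, let $\tau'$ be the first time $t\ge\tau_U$ at which $X_t\notin B$. From $i$, the law of $X_{\tau'}$ is $\pi'_i=\sum_x\pi_i^U(x)\pi_x^B$. We have $\tau'=\tau_B$ unless $\tau_B<\tau_U$. So Lemma 1 gives $\mathrm{TV}(\pi_i',\pi_i^B)\le\eta$, and likewise for $j$. Finally, $\mathrm{TV}(\pi'_i,\pi'_j)\le\mathrm{TV}(\pi_i^U,\pi_j^U)$, because the same Markov kernel is applied to both distributions. ■

The next lemma is the key step. Every confident vertex has a route to a label along which the exit distribution changes substantially only $O(\log m)$ times. Let

$$\Delta=\varepsilon-\delta>0,\qquad \eta=\Delta/8,\qquad D=\lfloor64\ln(m+1)/\Delta^3\rfloor .$$

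**LEMMA 3.** *Let $f^*_v[k]>\varepsilon$ and $U=\{i:f_i^*[k]>\delta+\Delta/2\}$. There is a walk in $U$ from $v$ to $l_k$ that splits into at most $D+1$ consecutive pieces, such that $\mathrm{TV}(\pi_i^U,\pi_j^U)\le2\eta$ whenever $i$ and $j$ are in the same piece.*

**Proof:** Start the random walk at $v$ and let $M_t=\pi^U_{X_{t\wedge\tau_U}}$. This is the conditional law of $X_{\tau_U}$ given the first $t$ steps, so it is a bounded martingale. Since $\mathrm{vol}(U)\le m$, the distribution $M_0$ is supported on at most $m$ vertices and the sink. So its entropy satisfies $\mathrm{Ent}(M_0)\le\ln(m+1)$.

Let $\sigma_0=0$. Let $\sigma_{r+1}$ be the first $t\in(\sigma_r,\tau_U]$ with $\mathrm{TV}(M_t,M_{\sigma_r})>\eta$, and call it a *break*. If there is no such $t$, let $\sigma_{r+1}=\tau_U$. Let $J$ be the number of breaks.

By optional stopping, the conditional mean of $M_{\sigma_{r+1}}$ at time $\sigma_r$ is $M_{\sigma_r}$. Together with Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$, this gives

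$$\mathbb E\big[\mathrm{Ent}(M_{\sigma_r})-\mathrm{Ent}(M_{\sigma_{r+1}})\big]=\mathbb E\,\mathrm{KL}(M_{\sigma_{r+1}}\,\|\,M_{\sigma_r})\ge2\eta^2\,\mathbb P(J\ge r+1).$$

Summing over $r$ yields $\mathbb EJ\le\ln(m+1)/(2\eta^2)$.

Let $G$ be the event $X_{\tau_U}\in l_k$. By (1), $\varepsilon<\mathbb P(G)+\delta+\Delta/2$, so $\mathbb P(G)>\Delta/2$. Therefore $\mathbb E[J\mid G]\le\ln(m+1)/(\eta^2\Delta)$, and some trajectory in $G$ has $J\le D$. It stays in $U$. Cut it just before each break. Within a piece, every exit distribution is within η of the first one. ■

> **Algorithm 2** Search by cells.
>
> **Input:** Levels $\delta<\varepsilon$ and volume $m$
>
> $R_0\leftarrow l$
>
> **for** $t=0,\dots,D$:
> - for each $a\in R_t$, let the *cell* $C(a)$ be the result of the search from $\{a\}$ in which $j$ passes if $\rho(a,j)\le4\eta$
> - let $R_{t+1}$ be the set of all neighbors of vertices in these cells
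>
> **Output:** The union of all cells

**PROPOSITION 4.** *If $\varepsilon>\delta$, Algorithm 2 finds an ε-cover at cost $m^{O(\Delta^{-3}\log m)}$. A δ-cover can be found at cost $m^22^m$.*

**Proof:** Every cell has volume at most $m$, so $|R_t|\le m^{t+1}$. Each cell costs $O(m^2/\Delta)$. This gives the cost of Algorithm 2.

Let $v\in H_\varepsilon$, and read the pieces of Lemma 3 in reverse order. The final piece ends in $R_0$. Suppose that a piece ends at $a\in R_t$, where $t\le D$. Since $a\in U$, Lemma 2 shows that every $j$ with $\rho(a,j)\le4\eta=\Delta/2$ lies in $H_\delta$. So the search for $C(a)$ does not abort.

By Lemmas 2 and 3, all vertices of the piece pass the test. The piece is connected, and so it is contained in $C(a)$. The preceding piece, if there is one, then ends in $R_{t+1}$. By induction, the output contains $v$.

For the second claim, open every vertex that ends a path from $l$ whose degrees sum to at most $m$. By the maximum principle, this includes $H_\delta$. Such a path is specified by its first vertex and a sequence of positive adjacency-list positions with sum at most $m$. So there are at most $m2^m$ paths, and each endpoint costs at most $m$. ■

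### 3.7 Practical issues

Our cost measures access to the graph. In exact arithmetic, each algorithm also runs in time polynomial in its cost bound, since it only solves linear systems on opened sets. We have not optimized this polynomial.

The algorithms need the bound $m$. Section 4.1 shows that some such input is unavoidable. If $m$ is set too low, confident vertices may be missed. The inequality $g_i^S[k]\le f_i^*[k]$ holds for every $S$, however, so a reported confidence is never too high.

## 4. LOWER BOUNDS

In Sections 4.1 to 4.3, $\gamma>0$, there is one labeled vertex $s$, and $f$ is the probability of its class. Multiplying γ and all weights by a common factor does not change $f$. So we may choose γ freely for each family of graphs. Section 4.4 treats $\gamma=0$.

We first note that a long, heavy path acts as a sink.

**LEMMA 4.** *On a path of unlabeled vertices with $N$ edges of weight $N^2$,*

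$$f\le\sqrt{d_s/(\gamma N)}+\sqrt{d_s/N}.$$

**Proof:** The HS minimizes $\sum_{\{i,j\}}w_{ij}(f_i-f_j)^2+\gamma\sum_{i\ne s}f_i^2$ subject to $f_s=1$. The indicator of $s$ shows that the minimum is at most $d_s$. So some vertex of the path has $f\le\sqrt{d_s/(\gamma N)}$. By the Cauchy–Schwarz inequality, $f$ varies along the path by at most $\sqrt{N\cdot d_s/N^2}$. ■

### 4.1 The quadratic bound

**PROPOSITION 5.** *For all $0<\delta\le\varepsilon<1$, $Q(m)=\Omega(m^2)$.*

**Proof:** Let $r=\lfloor m/3\rfloor\ge2$ and $\gamma<(1-\varepsilon)/(2r)$. In the graph $W_0$, the vertex $s$ is joined by unit edges to the first vertices of $r$ disjoint paths, called *arms*. Each arm has $N$ edges of weight $N^2$. By Lemma 4, we can choose $N>r$ such that $f<\delta$ on every arm. The graph $W_a$ is obtained by keeping only the first $r$ vertices of arm $a$.

The current through any edge of the short arm, or through the edge joining it to $s$, is γ times the sum of $f$ beyond that edge. This is at most $\gamma r$. So on the short arm,

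$$f\ge1-\gamma r\,(1+r/N^2)>\varepsilon .$$

The other arms are unaffected. Thus $\mathrm{vol}(H_\delta)\le3r\le m$ in all these graphs.

The graphs $W_0$ and $W_a$ look the same until vertex $r-1$ of arm $a$ is opened. A correct algorithm opens it on $W_a$ with probability at least $2/3$, and hence does so on $W_0$. This holds for every $a$. So its expected cost on $W_0$ is at least $\frac23r(r-1)$. ■

The same argument applies to a single arm and an arbitrarily large $r$. An algorithm that must succeed without a bound on $\mathrm{vol}(H_\delta)$ therefore has unbounded cost, even on graphs where $\mathrm{vol}(H_\delta)=1$.

### 4.2 Averaging circuits

A *circuit* is a finite directed acyclic graph with three kinds of nodes. The *source* $s$ has value 1. A *switch* has no parents and is either *on*, with value δ, or *off*, with value 0. A *gate* takes a fixed convex combination of its parents, with positive coefficients $p_{ij}$. The degree of a node counts its parents and children.

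**LEMMA 5.** *Let $v_1,\dots,v_M$ be distinct nodes of a circuit. Suppose that for each $r$ there is a setting of the switches in which $v_r$ has value above ε, and the nodes with value above δ have volume at most $m-4$. Then $Q(m)\ge2M/3$.*

**Proof:** We move the switches out of sight, and then simulate the circuit by an undirected graph.

Allow *zero nodes*, which have no parents and value 0. Add a new source $s_0$, and turn $s$ into the gate $(1-\kappa)s_0+\kappa\cdot0$. Add a gate $y=\delta s+(1-\delta)\cdot0$. Each of these two gates has its own zero node. Attach to $y$ a chain of $M+2$ gates, each copying its predecessor, and call the last one $y_1$. Let $y_0$ be one more zero node.

Turn each switch $z$ into the last gate of its own chain of $M+2$ copying gates. The first gate $z'$ of this chain copies $y_1$ if $z$ is on, and $y_0$ if $z$ is off.

The $M$ settings give $M$ circuits on the same nodes. They differ only in the edges between $\{y_0,y_1\}$ and the gates $z'$. All these nodes are at undirected distance greater than $M$ from $s_0$. Every original value is multiplied by $1-\kappa$. Choose $\kappa>0$ so small that $v_r$ remains above ε in circuit $r$. Apart from $s_0$ and the nodes that were above δ, all values are now strictly below δ. These exceptional nodes have volume at most $m$, because $s$ gains three edges and $s_0$ has one.

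Choose a nonnegative integer rank, common to all $M$ circuits, that increases from parent to child. Give the edge between a gate $i$ and its parent $j$ the weight $p_{ij}\xi^{\mathrm{rank}(i)}$. Set $\gamma=\xi^{1+\max\mathrm{rank}}$ and label only $s_0$. At each zero node, attach a path as in Lemma 4, with $N$ so large that $f\le\xi$ on it.

The harmonic equation at a gate $i$, divided by $\xi^{\mathrm{rank}(i)}$, reads

$$f_i=\sum_jp_{ij}f_j+O(\xi).$$

By induction on the rank, $f$ converges to the circuit values as $\xi\to0$. So for a small fixed ξ, graph $r$ has $f_{v_r}>\varepsilon$, and $f<\delta$ outside a set of volume at most $m$.

An algorithm of cost $Q<M$ opens only vertices at distance less than $M$ from $s_0$. So its run has the same distribution on all $M$ graphs. It must open each $v_r$ with probability at least $2/3$, which gives $Q\ge2M/3$. ■

### 4.3 The superpolynomial bounds

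**PROPOSITION 6.** *If $\delta\le\varepsilon<2\delta-\delta^2$, then $Q(m)=m^{\Omega(\log m)}$.*

**Proof:** By the assumption on ε, we can choose $0<p<\delta$ with $p+(1-p)\delta>\varepsilon$. Choose a prime $q$ with $p+(1-p)\delta/q\le\delta$. Let $d$ be the largest integer with $5q^{2d}\le m-4$, and assume that $d\geq1$.

For $0\le j\le d$, a *$j$-cube* is a subset of $\mathbb F_q^d$ obtained by fixing the last $d-j$ coordinates. The circuit has a gate $(C,\phi)$ for every cube $C$ and every affine map $\phi:C\to\mathbb F_q^d$.

- If $C$ is a point, the gate is $p\,s+(1-p)z$, where $z$ is a switch of its own.
- If $C$ is a $j$-cube with $j\ge1$, the gate is the average of the $q$ gates $(C',\phi|_{C'})$, where $C'$ ranges over the $(j-1)$-cubes in $C$.

For $j<d$, a $j$-cube lies in one $(j+1)$-cube, and an affine map extends to it in $q^d$ ways. So every gate has degree at most $q+q^d\le2q^d$. The source has degree $q^{2d}$.

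For an affine map $\psi:\mathbb F_q^d\to\mathbb F_q^d$, turn on exactly the switches of the gates $(\{x\},\psi|_{\{x\}})$. The value of $(C,\phi)$ is then

$$p+(1-p)\,\delta\,\frac{|\{x\in C:\phi(x)=\psi(x)\}|}{|C|}.$$

If $\phi=\psi|_C$, the value is above ε. Otherwise, the two maps agree on the empty set or on a proper affine subspace of $C$. The fraction is then at most $1/q$, and the value is at most δ.

So one gate per cube is above δ. There are at most $2q^d$ cubes, and therefore the volume above δ is at most $q^{2d}+4q^{2d}\le m-4$. Lemma 5 applies to the gates $(\mathbb F_q^d,\psi)$, whose number is $q^{d^2+d}=m^{\Omega(\log m)}$. ■

**PROPOSITION 7.** *If $\varepsilon=\delta$, then $Q(m)=2^{\Omega(m)}$.*

**Proof:** Let $a_0=1$ and $a_{j+1}=\delta+\delta(1-\delta/a_j)$. By induction, $a_j>\delta$. Take a complete binary tree of depth $d=\lfloor m/4\rfloor-2$ rooted at $s$. A node at depth $j+1$ is a gate with coefficient $\delta/a_j$ on its parent in the tree, and $1-\delta/a_j$ on a switch of its own.

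For a given leaf, turn on exactly the switches along its path from the root. The values on this path are $a_0,\dots,a_d$, and all other values are at most δ. The path has volume at most $4(d+1)\le m-4$. Lemma 5 applies to the $2^d$ leaves. ■

### 4.4 The unregularized solution

**PROPOSITION 8.** *The lower bounds of Theorem 1 hold for $\gamma=0$.*

**Proof:** Since $\delta>1/c$, we have $\lambda<\delta$. Let

$$\tilde\delta=\frac{\delta-\lambda}{1-\lambda},\qquad\tilde\varepsilon=\frac{\varepsilon-\lambda}{1-\lambda}.$$

Then $0<\tilde\delta\le\tilde\varepsilon<1$. Moreover, $\varepsilon<\varepsilon^*$ is equivalent to $\tilde\varepsilon<2\tilde\delta-\tilde\delta^2$, and $\varepsilon=\delta$ is equivalent to $\tilde\varepsilon=\tilde\delta$.

Take the finite family of graphs built above for $\tilde\delta$, $\tilde\varepsilon$, and $m$. Denote its regularizer by $\tilde\gamma$ and its labeled vertex by $s$, of class 1. In each graph, $f<\tilde\delta$ outside a set of volume at most $m$.

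Replace the sink by an unlabeled vertex $h$, joined to every old unlabeled vertex with weight $\tilde\gamma$. For each class $2,\dots,c$, add a labeled vertex joined only to $h$, with weight $K(1-\lambda)/(c-1)$. If $\lambda>0$, also join $h$ to $s$ with weight $K\lambda$. Finally, attach leaves to $h$ until its degree is the same throughout the family and exceeds the lower bound being proved.

Let β be the probability of class 1 at $h$. The other classes are reached only from $h$, and a step from $h$ to $s$ is $\lambda/(1-\lambda)$ times as likely as a step into those classes. Hence $\beta\ge\lambda$, and $\beta\to\lambda$ as $K\to\infty$. The probability of class 1 is $\beta+(1-\beta)f$ at an old vertex and β at a new leaf. By symmetry, each other class has probability at most $(1-\lambda)/(c-1)\le\delta$ at every unlabeled vertex.

For large $K$, the vertices with $f>\tilde\varepsilon$ are therefore in $H_\varepsilon$. Those with $f<\tilde\delta$ are outside $H_\delta$, as are $h$ and the added leaves. Each old degree grows by at most one, so $\mathrm{vol}(H_\delta)\le2m+c$.

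An algorithm that beats the bound cannot afford to open $h$. It can then be simulated on the original family at no greater cost, which is a contradiction. Replacing $m$ by $\lfloor(m-c)/2\rfloor$ does not change any of the rates. ■

Propositions 2–4 give the upper bounds of Theorem 1, and Propositions 5–8 give the lower bounds.

## 5. CONCLUSIONS

The confident predictions of the HS can be found at a cost that is independent of the size of the graph and its weights. If a set of volume $m$ achieves error δ, then quadratic exploration is necessary and sufficient for any fixed error above $\varepsilon^*$. Any fixed error strictly between δ and $\varepsilon^*$ has quasi-polynomial cost, and error δ itself has exponential cost. For the regularized HS, the cost is polynomial if and only if $\varepsilon\ge2\delta-\delta^2$.

Two questions remain. At the single level $\varepsilon=\varepsilon^*$, the exponent lies between 2 and 4 when $\lambda=0$, while for $\lambda>0$ we only have the bounds $\Omega(m^2)$ and $m^{O(\log m)}$. In addition, our lower bounds use very large graphs with weights of very different magnitudes. The optimal cost on unweighted graphs may be smaller.
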